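\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\Lp}{\mathbb{L}^p}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\bE}{\overline{\mathsf{E}}}
\newcommand{\bQ}{\overline{Q}}
\newcommand{\bP}{\overline{P}}
\newcommand{\bPhi}{\overline{\Phi}}
\newcommand{\etab}{\overline{\eta}}
\newcommand{\est}[1]{\tilde{\eta}_{#1}^{N_1}}
\newcommand{\Ff}{\mathfrak{F}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\osc}{\operatorname{osc}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}
\title{Labeled island particle models: sharp time uniform bounds\\ and a criterion for uniform convergence}
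\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The labeled island particle algorithm uses $N_1$ islands of $N_2$ particles to approximate the joint law of a random environment and of the conditional distribution of a process moving in it. For Lipschitz test functions, Ichard and Verg\'e gave a time uniform $\Lp$ bound of order $N_1^{-1/2}+N_2^{-1/2}$. They assumed that the process mixes in every environment and that the measure-valued chain mixes as well. We remove both assumptions, keeping bounded potentials, mixing of the pair (environment, process) and an upper bound on the transition densities. In this class we prove a dichotomy. If the conditional distribution forgets its starting point on average, however slowly, then the time uniform error is $O(N_1^{-1/2}+N_2^{-s/2})$ for test functions of smoothness $s\in(0,2]$, up to a logarithm when $s=2$. Otherwise the worst-case error exceeds an explicit constant for all $N_1$ and $N_2$. A simple overlap condition, implied by the earlier assumptions, places a model in the first case and removes the logarithm. Both exponents are optimal.
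\end{abstract}

\section*{Introduction}
Many estimation problems have two hidden layers: an aircraft and the wind, an asset and its volatility, a population and its habitat. One layer is an environment $\Theta_n$, and the other is a process $X_n$ whose transitions depend on it. Del Moral \cite[Section 2.6]{DM} describes this situation by a Feynman-Kac flow $\etab_n$, which is the posterior law of the pair formed by $\Theta_n$ and the conditional, or quenched, distribution of $X_n$ given $\Theta_{0:n}$. Test functions that are linear in the quenched distribution give back the usual predictor of $(\Theta_n,X_n)$. Nonlinear ones contain more. The quenched variance, for instance, is the uncertainty that would remain if the environment were known.

When the quenched distribution cannot be computed, it can be replaced by an island of $N_2$ particles attached to each of $N_1$ proposed environments. This is the labeled island particle algorithm of Ichard and Verg\'e \cite{IV}. Their Theorems 3.1 and 3.2 bound its $\Lp$ error by $C(N_1^{-1/2}+N_2^{-1/2})$ for Lipschitz test functions. For $C$ to be independent of time, they require two-sided bounds on the transition densities, mixing of $X$ in each environment, and mixing of the measure-valued chain itself. The last requirement already fails in elementary finite models (Remark \ref{rem:comp}).

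The same nested structure appears in Johansen, Whiteley and Doucet \cite{JWD}, who observed that it targets the exact law of $(\Theta_n,X_n)$ for every $N_2$. Islands without labels are analyzed, for linear test functions, in \cite{VDDM,DMOV}, and nested filters for a static parameter in \cite{CM}. When the inner filter is exact, Chopin, Del Moral and Rubenthaler \cite{CDR} obtain a time uniform rate slower than $N_1^{-1/2}$, provided that this filter forgets fast enough along every path. For a single level of particles, van Handel \cite{vH1} derives consistency of time averages from ergodicity, without a rate. Del Moral and Gerber \cite{DG} obtain time uniform rates on noncompact spaces under a local minorization. These works do not treat the error of the islands on nonlinear test functions, for which we know of no published improvement of \cite{IV}. In nested simulation without dynamics, a bias of order $1/N_2$ for smooth functions is classical \cite{GJ}.

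In this article we assume that the potentials are bounded above and below, that the pair $(\Theta,X)$ is mixing, and that the transitions of $X$ have a density bounded from above. The last assumption is automatic on a finite space. We determine exactly when the algorithm converges uniformly over time and initial conditions, in terms of a coefficient $\phi(k)$ that measures the \emph{average} memory of the quenched distribution after $k$ steps.
\begin{itemize}
\item If $\inf_k\phi(k)=0$, then for test functions of smoothness $s\in(0,2)$, under the entropy condition of \cite{IV},
\[
\sup_{n\ge0}\|\est{n}(f_n)-\etab_n(f_n)\|_p\le C\big(\sqrt{p/N_1}+N_2^{-s/2}\big).
\]
For $s=2$ the last term is $\log(1+N_2)/N_2$. It is $1/N_2$ if two copies of $X$ in a common random environment can meet with probability bounded below. This overlap condition also implies $\inf_k\phi(k)=0$, and it holds under the assumptions of \cite{IV} (Theorem \ref{thm:main} and Remark \ref{rem:comp}).
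\item If $\inf_k\phi(k)>0$, then the worst-case error on quadratic test functions exceeds an explicit positive constant, whatever $N_1$ and $N_2$ (Theorem \ref{thm:converse}).
\end{itemize}
The first case contains models in which $X$ mixes in no environment at all. We also show that the exponents are optimal and that the density bound cannot be dropped. We leave open whether the logarithm is needed when the overlap condition fails.

Several tools are borrowed. The telescoping decomposition of the error is that of \cite[Chapter 7]{DM}. Exterior products were brought into filter stability by Atar and Zeitouni \cite{AZ}, and the submultiplicativity of their expected norm was used for quantum trajectories in \cite{BFPP}. The study of the initial state given the observations and the final state follows \cite{BCL,vH2}. The comparison of two initial conditions through convex functions goes back to Kunita \cite{Ku}. The link between forgetting and unique ergodicity of the exact filter is developed in \cite{CvH}. The main additional ingredient is Proposition \ref{prop:local}, which bounds the effect of sampling an island by quantities that need only be small on average over the environment.

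Section \ref{sec:model} sets up the model and Section \ref{sec:algo} recalls the algorithm. The two main theorems are proved in Section \ref{sec:bounds}. Section \ref{sec:asym} treats almost sure convergence and optimality, and Section \ref{sec:ex} applies the criterion to examples.

\section{Feynman-Kac models in random media}\label{sec:model}

\subsection{Notations}
All state spaces are standard Borel. Densities of kernels can therefore be chosen jointly measurable. Partial suprema of Borel functions are universally measurable, and we integrate them without further comment.

We write $\mathcal P(\sE)$ for the probability measures on $\sE$ and $\osc(f)=\sup f-\inf f$. The total variation norm is $\|\mu\|=|\mu|(\sE)$, and $\mu\wedge\mu'$ is the largest measure below $\mu$ and $\mu'$. The empirical measure of $N$ independent samples from $\nu$ is denoted by $\nu^N$.

For a countable class $\Ff$ of measurable functions bounded by one, let $\|\mu\|_\Ff=\sup_{h\in\Ff}|\mu(h)|\le\|\mu\|$. Let $I(\Ff)=\int_0^1\sqrt{\log(1+\mathcal N(r,\Ff))}\,\rd r$, where $\mathcal N(r,\Ff)$ is the supremum over probability measures $\nu$ of the covering number of $\Ff$ at radius $r$ in $\mathbb L^2(\nu)$. By \cite[Theorem 2.14.1]{VW}, there is a universal constant $c$ such that
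\begin{equation}\label{eq:entropy}
\big(\E\|\nu^N-\nu\|_\Ff^2\big)^{1/2}\le c\,I(\Ff)/\sqrt N .
\end{equation}

\subsection{Annealed and quenched models}
The pair $(\Theta_n,X_n)$ is a Markov chain on $\sE_n=\sE_n^\Theta\times\sE_n^X$ with transitions
\[
T_n((u,x),\rd(v,y))=M_n^\Theta(u,\rd v)\,M^X_{v,n}(x,\rd y).
\]
The potentials $G_n:\sE_n\to(0,\infty)$ are bounded and measurable. Put $Q_{n+1}(z,\cdot)=G_n(z)T_{n+1}(z,\cdot)$, $Q_{q,n}=Q_{q+1}\cdots Q_n$ and $T_{q,n}=T_{q+1}\cdots T_n$. Empty products are the identity.

The quenched objects are the following functions of $\Theta_{q:n}$:
\begin{gather*}
M_{q,n}=M^X_{\Theta_{q+1},q+1}\cdots M^X_{\Theta_n,n},\qquad
W_{q,q+1}(x,\cdot)=G_q(\Theta_q,x)M_{q,q+1}(x,\cdot),\\
W_{q,n}=W_{q,q+1}\cdots W_{n-1,n},\qquad w_{q,n}=W_{q,n}1,\qquad
\Phi_{q,n}\nu=\frac{\nu W_{q,n}}{\nu(w_{q,n})},\qquad P^x_{q,n}=\Phi_{q,n}\delta_x .
\end{gather*}
We write $\PP_{q,u}$ and $\E_{q,u}$ for the law and expectation of the environment started from $\Theta_q=u$.

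\subsection{The flow in distribution space}
Let $\bE_n=\sE_n^\Theta\times\mathcal P(\sE_n^X)$. For $f$ bounded and measurable on $\bE_n$, define the semigroup
\begin{equation}\label{eq:lift}
\bQ_{q,n}f(u,\nu)=\E_{q,u}\big[\nu(w_{q,n})\,f(\Theta_n,\Phi_{q,n}\nu)\big].
\end{equation}
Set $\bP_{q,n}f=\bQ_{q,n}f/\bQ_{q,n}1$ and $\bPhi_{q,n}(\pi)=\pi\bQ_{q,n}/\pi(\bQ_{q,n}1)$. The target flow is $\etab_n=\bPhi_{0,n}(\etab_0)$, where $\etab_0\in\mathcal P(\bE_0)$ is arbitrary. In \cite{IV}, $\etab_0$ is the law of the pair formed by $\Theta_0$ and the distribution of $X_0$ given $\Theta_0$.

We call $f$ \emph{linear} if $f(v,\mu)=\mu(h(v,\cdot))$ for some $h$. The semigroup preserves linear functions, since in that case
\begin{equation}\label{eq:linear}
\bQ_{q,n}f(u,\nu)=\int\nu(\rd x)\,Q_{q,n}h(u,x).
\end{equation}
In particular $\bQ_{q,n}1$ is linear.

\section{Algorithm derivation}\label{sec:algo}
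Island $i$ consists of a label $\theta_n^i$ and of particles $\xi_n^{i,1},\dots,\xi_n^{i,N_2}$, with empirical measure $\nu_n^i$. At time $0$ each island independently draws $(\theta_0^i,\nu)$ from $\etab_0$ and then samples its particles independently from $\nu$. Given generation $n$, the $N_1$ islands of generation $n+1$ are built independently as follows.
\begin{enumerate}
\item Choose a parent island $i$ with probability proportional to $\nu^i_n(G_n(\theta_n^i,\cdot))$.
\item Draw the new label $v$ from $M^\Theta_{n+1}(\theta_n^i,\cdot)$.
\item Independently $N_2$ times, choose $j$ with probability proportional to $G_n(\theta_n^i,\xi_n^{i,j})$ and draw a new particle from $M^X_{v,n+1}(\xi_n^{i,j},\cdot)$.
\end{enumerate}
This is Algorithm 2 of \cite{IV}. Its estimator of $\etab_n$ is $\est{n}=N_1^{-1}\sum_i\delta_{(\theta_n^i,\nu_n^i)}$.

Introduce the Markov kernel $B_Nf(u,\nu)=\E f(u,\nu^N)$, which leaves linear functions unchanged. Given the previous generations, the pairs $(\theta_n^i,\nu_n^i)$ are independent with common law
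\begin{equation}\label{eq:algo}
\pi_nB_{N_2},\qquad\text{where }\pi_0=\etab_0\text{ and }\pi_n=\bPhi_{n-1,n}(\est{n-1}).
\end{equation}

\section{$\Lp$ bounds}\label{sec:bounds}

\subsection{Notations and conditions}
Unless stated otherwise, we assume that there are $\epsilon,\tau\in(0,1]$, an integer $m\ge1$, a number $a\ge1$ and Markov kernels $\theta\mapsto\lambda_{\theta,n}$ such that, for all values of the arguments,
\begin{gather}
G_n(z)\ge\epsilon\,G_n(z'),\tag{G}\\
T_{n,n+m}(z,\cdot)\ge\tau\,T_{n,n+m}(z',\cdot),\tag{T}\\
M^X_{\theta,n}(x,\cdot)\le a\,\lambda_{\theta,n}.\tag{D}
\end{gather}
Conditions (G) and (T) are the usual ones for an ordinary particle filter on the pair. We set
\[
g=\frac1{\tau\epsilon^m},\qquad \phi_*=\frac{\epsilon^2}{2a^2g^2}.
\]

\begin{definition}
Let $J_{q,n}(x,\mu)=w_{q,n}(x)\|P^x_{q,n}-\Phi_{q,n}\mu\|$. The \emph{mean forgetting coefficient} is
\[
\phi(k)=\sup_{q,u,\nu}\frac{\E_{q,u}\int\nu(\rd x)\,J_{q,q+k}(x,\nu)}{\E_{q,u}\,\nu(w_{q,q+k})}\in[0,2].
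\]
\end{definition}

This is the mean distance, under the Feynman-Kac path measure, between the law of $X_{q+k}$ given the environment and its law given the environment and $X_q$. Our criterion is
\begin{equation}
\inf_{k}\phi(k)=0.\tag{F}
\end{equation}
We shall see that it follows from the \emph{overlap condition}: there are $\ell\ge1$ and $\gamma>0$ such that
\begin{equation}
\E_{q,u}\big\|M_{q,q+\ell}(x,\cdot)\wedge M_{q,q+\ell}(y,\cdot)\big\|\ge\gamma\qquad\text{for all }q,u,x,y.\tag{O}
\end{equation}
Conditions (F) and (O) are assumed only where this is stated.

For each $n$ and $\theta$, let $\Ff_{\theta,n}$ be a countable class of measurable functions on $\sE_n^X$ bounded by one. Put
\[
\Delta(N)=\sup_{n,\theta,\nu}\big(\E\|\nu^N-\nu\|^2_{\Ff_{\theta,n}}\big)^{1/2}.
\]
If the entropy integrals are bounded, as in \cite{IV}, then $\Delta(N)=O(N^{-1/2})$ by \eqref{eq:entropy}.

\begin{definition}
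Let $0<s\le2$. A bounded measurable $f$ on $\bE_n$ is \emph{$(s,L)$-regular} if for every $(\theta,\nu)$ there is a bounded measurable function $\chi$ on $\sE_n^X$ such that
\begin{equation}\label{eq:regular}
|f(\theta,\mu)-f(\theta,\nu)-(\mu-\nu)(\chi)|\le L\|\mu-\nu\|^s_{\Ff_{\theta,n}}\qquad\text{for all }\mu\in\mathcal P(\sE_n^X).
\end{equation}
\end{definition}

No regularity in $\theta$ is required. The Lipschitz functions of \cite{IV} satisfy \eqref{eq:regular} with $s=1$ and $\chi=0$. Functions of finitely many integrals $\nu(h_j)$ with bounded second derivatives satisfy it with $s=2$. In particular, if $\|h\|_\infty\le1$, the quadratic function
\[
f_h(\theta,\nu)=\nu(h(\theta,\cdot))^2
\]
is $(2,1)$-regular for $\Ff_{\theta,n}=\{h(\theta,\cdot)\}$, and then $\Delta(N)\le N^{-1/2}$.

Multiplying each $G_n$ by a constant changes neither the flow, nor the algorithm, nor $\phi$. We fix $\mu_0\in\mathcal P(\sE_0)$ and \emph{scale the potentials so that $\mu_0Q_{0,n}1=1$ for all $n$}. Let $\QQ^{u,\nu}_{q,n}$ be the law of $(\Theta_t,X_t)_{q\le t\le n}$ started from $\delta_u\otimes\nu$, weighted by $\prod_{q\le t<n}G_t(\Theta_t,X_t)$ and normalized. The constants $C<\infty$ and $\rho\in(0,1)$ may change from line to line. They depend only on the model and on $s$.

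\begin{lemma}\label{lem:annealed}
For $q\le t\le n$ and $h$ bounded and measurable,
\begin{gather}
g^{-1}\le Q_{q,n}1\le g,\qquad \epsilon\le G_q\le\epsilon^{-1},\label{eq:norm}\\
W_{q,q+1}(x,\cdot)\le\frac a\epsilon\,\lambda_{\Theta_{q+1},q+1},\qquad
\E_{q,u}\sup_xw_{q,n}(x)\le\frac{ag}\epsilon,\label{eq:dom}\\
\osc\big((u,\nu)\mapsto\QQ^{u,\nu}_{q,n}[h(\Theta_t,X_t)]\big)\le(1-g^{-2})^{\lfloor(t-q)/m\rfloor}\osc(h).\label{eq:annealed}
\end{gather}
\end{lemma}

\begin{proof}
Conditions (G) and (T) give $Q_{q,q+m}(z,\cdot)\ge g^{-1}Q_{q,q+m}(z',\cdot)$. So any two values of $Q_{q,n}1$ have ratio at most $g$ if $n-q\ge m$. For $n-q<m$ the same follows from (G). Both $Q_{q,n}1$ and $G_q=Q_{q,q+1}1$ have mean one under the probability measure $\mu_0Q_{0,q}$, which proves \eqref{eq:norm}.

The first part of \eqref{eq:dom} now follows from (D). For $n>q$ it gives $\sup_xw_{q,n}(x)\le(a/\epsilon)\lambda_{\Theta_{q+1},q+1}(w_{q+1,n})$, and the second part follows by conditioning on $\Theta_{q+1}$.

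Under $\QQ^{u,\nu}_{q,n}$ the pair is a Markov chain whose $m$-step kernels
\[
R(z,\rd z')=Q_{j,j+m}(z,\rd z')\,Q_{j+m,n}1(z')/Q_{j,n}1(z)
\]
do not depend on $(u,\nu)$. They satisfy $R(z,\cdot)\ge g^{-2}R(z',\cdot)$, so each contracts oscillations by $1-g^{-2}$.
\end{proof}

We shall use two inequalities that hold in every environment, for $q\le t\le n$:
\begin{align}
J_{q,n}(x,\mu)&\le\int W_{q,t}(x,\rd y)\,J_{t,n}(y,\Phi_{q,t}\mu),\label{eq:J1}\\
J_{q,n}(x,\mu)&\le2\,w_{q,t}(x)\,\big\|(P^x_{q,t}-\Phi_{q,t}\mu)W_{t,n}\big\|.\label{eq:J2}
\end{align}
The first is the triangle inequality applied to $J_{q,n}(x,\mu)=\|W_{q,n}(x,\cdot)-w_{q,n}(x)\Phi_{q,n}\mu\|$. The second follows from $\|\alpha-\alpha(1)\beta/\beta(1)\|\le2\|\alpha-\beta\|$, valid for nonzero finite measures $\alpha$ and $\beta$.

\subsection{Forgetting of the quenched flow}
Define the signed measures
\[
A_{q,n}(x,y)=w_{q,n}(y)W_{q,n}(x,\cdot)-w_{q,n}(x)W_{q,n}(y,\cdot)=w_{q,n}(x)w_{q,n}(y)(P^x_{q,n}-P^y_{q,n}),
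\]
and put
\[
\omega_{q,n}=\sup_{x,y}\|A_{q,n}(x,y)\|,\qquad \sigma(k)=\sup_{q,u}\E_{q,u}\sqrt{\omega_{q,q+k}} .
\]
Integrating $A_{q,n}(x,y)$ against $\nu(\rd y)$ shows that
\begin{equation}\label{eq:Jomega}
\nu(w_{q,n})\,J_{q,n}(x,\nu)\le\omega_{q,n}.
\end{equation}

\begin{proposition}\label{prop:gap}
We have $\omega_{q,n}\le\omega_{q,t}\,\omega_{t,n}$ for $q\le t\le n$, and
\begin{equation}\label{eq:sigma}
\sigma(k+k')\le\sigma(k)\sigma(k'),\qquad \phi(k)\le\sqrt2\,g\,\sigma(k),\qquad \sigma(k+1)\le\sqrt{\phi(k)/\phi_*}.
\end{equation}
If {\rm(F)} holds, then $\phi(k)+\sigma(k)\le C\rho^k$. If {\rm(F)} fails, then $\phi(k)\ge\phi_*$ for every $k$.
\end{proposition}

\begin{proof}
By bilinearity,
\begin{equation}\label{eq:A}
A_{q,n}(x,y)=\iint W_{q,t}(x,\rd x')\,W_{q,t}(y,\rd y')\,A_{t,n}(x',y').
\end{equation}
Since $A_{t,n}$ is antisymmetric, its integral against $P^y_{q,t}\otimes P^y_{q,t}$ vanishes. The integrating measure in \eqref{eq:A} can thus be replaced by $A_{q,t}(x,y)\otimes P^y_{q,t}$. This proves the bound on $\omega_{q,n}$, and the Markov property gives the first inequality in \eqref{eq:sigma}.

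By \eqref{eq:Jomega},
\[
\int\nu(\rd x)J_{q,n}(x,\nu)\le\min\{2\nu(w_{q,n}),\ \omega_{q,n}/\nu(w_{q,n})\}\le\sqrt{2\omega_{q,n}}.
\]
Together with \eqref{eq:norm}, this gives the second inequality.

For the third, use \eqref{eq:A} with $t=q+1$, then \eqref{eq:dom}, then the triangle inequality through $\Phi_{t,n}\lambda$, where $\lambda=\lambda_{\Theta_t,t}$:
\[
\omega_{q,n}\le\frac{a^2}{\epsilon^2}\iint\lambda(\rd x)\lambda(\rd y)\|A_{t,n}(x,y)\|
\le\frac{2a^2}{\epsilon^2}\,\lambda(w_{t,n})\int\lambda(\rd x)J_{t,n}(x,\lambda).
\]
Given $\Theta_t$, the last two factors have means at most $g$ and $g\phi(n-t)$. The Cauchy-Schwarz inequality completes the proof of \eqref{eq:sigma}.

In particular $\sigma$ is bounded. If $\phi(k)<\phi_*$ for some $k$, then $\sigma(k+1)<1$, so $\sigma$ and $\phi$ decay exponentially. Both remaining assertions follow.
\end{proof}

The overlap condition gives more, namely forgetting of a \emph{wrong} initial distribution. This is measured by
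\[
\psi(k)=\sup_{q,u,x,\mu}\frac{\E_{q,u}J_{q,q+k}(x,\mu)}{Q_{q,q+k}1(u,x)}\in[0,2].
\]

\begin{proposition}\label{prop:overlap}
Condition {\rm(O)} implies {\rm(F)} and $\psi(k)\le C\rho^k$.
\end{proposition}

\begin{proof}
\emph{Step 1: condition {\rm(F)}.} Fix $q,u,\nu$ and $n=q+k$, with $K=\lfloor(k-1)/\ell\rfloor\ge1$. Write $\QQ=\QQ^{u,\nu}_{q,n}$, and $|\cdot|_\nu$ for the norm of $\mathbb L^2(\nu)$. For $q<t\le n$, let $W_{q,t}(x,y)$ be the density of $W_{q,t}(x,\cdot)$ with respect to $\lambda_{\Theta_t,t}$, and set
\[
\varrho_t(y)=\frac{W_{q,t}(\cdot,y)}{\int\nu(\rd x)W_{q,t}(x,y)}\in\mathbb L^2(\nu),
\]
with $\varrho_t(y)=1$ if the denominator vanishes. Under $\QQ$, the function $\varrho_t(X_t)$ is the $\nu$-density of the law of $X_q$ given $(\Theta_{q:t},X_t)$. By the Markov property, this is also the law of $X_q$ given $(\Theta_{q:n},X_{t:n})$. The latter $\sigma$-fields decrease with $t$, so $\varrho_t(X_t)$ is a reverse martingale with values in $\mathbb L^2(\nu)$.

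By \eqref{eq:dom}, $|\varrho_{q+1}(y)|^2_\nu\le(a/\epsilon)/\int\nu(\rd x)W_{q,q+1}(x,y)$. By \eqref{eq:norm}, the law of $(\Theta_{q+1},X_{q+1})$ under $\QQ$ is at most $g^2M^\Theta_{q+1}(u,\rd\theta)\,\nu W_{q,q+1}(\rd y)$. Hence $\QQ[|\varrho_{q+1}(X_{q+1})|_\nu^2]\le ag^2/\epsilon$. The increments over the $K$ consecutive blocks of length $\ell$ starting at $q+1$ are orthogonal. So one of these blocks, say $[t,t+\ell]$, satisfies
\begin{equation}\label{eq:block}
\QQ\big[|\varrho_t(X_t)-\varrho_{t+\ell}(X_{t+\ell})|_\nu\big]\le\sqrt{ag^2/(\epsilon K)}.
\end{equation}

Write $w=w_{q,t}$, $\pi=\Phi_{q,t}\nu$ and $M=M_{t,t+\ell}$. We have $\nu(\rd x)W_{q,t}(x,\rd y)=\nu(w)\,\varrho_t(y)(x)\,\nu(\rd x)\pi(\rd y)$, and therefore
\begin{align*}
\int\nu(\rd x)J_{q,t}(x,\nu)&=\nu(w)\int\pi(\rd y)\,\|\varrho_t(y)-\pi(\varrho_t)\|_{\mathbb L^1(\nu)}\\
&\le\nu(w)\iint\pi(\rd y)\pi(\rd y')\,|\varrho_t(y)-\varrho_t(y')|_\nu .
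\end{align*}
Put $H(y)=\int M(y,\rd z)|\varrho_t(y)-\varrho_{t+\ell}(z)|_\nu$. Integrating the triangle inequality against $M(y,\cdot)\wedge M(y',\cdot)$ gives
\[
\|M(y,\cdot)\wedge M(y',\cdot)\|\;|\varrho_t(y)-\varrho_t(y')|_\nu\le H(y)+H(y').
\]
We apply (O) conditionally on $\Theta_{q:t}$ and obtain
\[
\gamma\,\E_{q,u}\int\nu(\rd x)J_{q,t}(x,\nu)\le2\,\E_{q,u}[\nu(w)\pi(H)].
\]
By \eqref{eq:norm}, the law of $(\Theta_{q:t+\ell},X_t,X_{t+\ell})$ under $\QQ$ dominates $g^{-2}\epsilon^\ell\,\PP_{q,u}(\rd\theta)\,\nu(w)\pi(\rd y)M(y,\rd z)$. Thus \eqref{eq:block} bounds the right-hand side by $C/\sqrt K$. Finally, \eqref{eq:J2} and \eqref{eq:norm} give $\E_{q,u}J_{q,n}(x,\nu)\le2g\,\E_{q,u}J_{q,t}(x,\nu)$. Hence $\phi(k)\le C/\sqrt K$, and (F) holds.

\emph{Step 2: decay of $\psi$.} Fix $q,u,x,\mu$, and let $n=q+k$ with $k\ge\ell$. Put $t=q+\ell$ and $\kappa=W_{q,t}(x,\cdot)\wedge\mu W_{q,t}$. Then
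\[
\kappa\ge\epsilon^\ell\int\mu(\rd y)\,\big(M_{q,t}(x,\cdot)\wedge M_{q,t}(y,\cdot)\big),\qquad\text{so that}\qquad\E_{q,u}\kappa(1)\ge\gamma\epsilon^\ell .
\]
In \eqref{eq:J1}, split $W_{q,t}(x,\cdot)$ into $\kappa$ and the remainder, and take expectations, first given $\Theta_{q:t}$. Since $\kappa\le\mu(w_{q,t})\Phi_{q,t}\mu$, the part $\kappa$ contributes at most $\phi(k-\ell)\bQ_{q,n}1(u,\mu)\le g\phi(k-\ell)$. The remainder contributes at most
\[
\psi(k-\ell)\,\E_{q,u}\int(W_{q,t}(x,\cdot)-\kappa)(\rd y)\,Q_{t,n}1(\Theta_t,y)\le\psi(k-\ell)\big(Q_{q,n}1(u,x)-\gamma\epsilon^\ell/g\big).
\]
Dividing by $Q_{q,n}1(u,x)$ gives
\[
\psi(k)\le(1-\gamma\epsilon^\ell g^{-2})\,\psi(k-\ell)+g^2\phi(k-\ell).
\]
By Step 1 and Proposition \ref{prop:gap}, $\phi$ decays exponentially. Therefore so does $\psi$.
\end{proof}

\subsection{Local bounds}
Set
\[
r_s(N)=\begin{cases}N^{-s/2}&\text{if $s<2$, or if (O) holds},\\ \log(1+N)/N&\text{otherwise.}\end{cases}
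\]

\begin{proposition}\label{prop:local}
Assume {\rm(F)}. Let $f$ be $(s,L)$-regular on $\bE_n$, and put $b_q(N)=\|B_N\bQ_{q,n}f-\bQ_{q,n}f\|_\infty$. Then
\[
\sum_{q=0}^nb_q(N)\le L\Delta(N)^s+CL\,r_s(N),\qquad b_q(1)\le CL\rho^{n-q}.
\]
\end{proposition}

\begin{proof}
Since $(\nu^N-\nu)(\chi)$ is centered, \eqref{eq:regular} and Jensen's inequality give $b_n(N)\le L\Delta(N)^s\le4L$.

Now let $k=n-q\ge1$. Fix $u$, $\nu$ and the environment, drop the indices $q,n$, and let $\E$ act on $\nu^N$ only. Put $w^*=\sup_xw(x)$ and $J^*=\sup_xJ(x,\nu)\le2w^*$, and define
\begin{gather*}
Z=\nu^N(w)\,(\Phi\nu^N-\Phi\nu)=\int\nu^N(\rd x)\,w(x)(P^x-\Phi\nu),\\
R_s=\E\big[\nu^N(w)\,\|\Phi\nu^N-\Phi\nu\|^s\big].
\end{gather*}
We have $\E\nu^N(w)=\nu(w)$, and $Z$ is an average of $N$ independent centered signed measures. Expand $f$ around $(\Theta_n,\Phi\nu)$ by \eqref{eq:regular} and multiply by $\nu^N(w)$. The first order term is $Z(\chi)$, which has mean zero. Hence \eqref{eq:lift} yields
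\begin{equation}\label{eq:bR}
|B_N\bQ_{q,n}f-\bQ_{q,n}f|(u,\nu)\le L\,\E_{q,u}R_s .
\end{equation}

By (D), the measures $P^x$ and $\Phi\nu$ have densities in $[0,a]$ with respect to $\lambda=\lambda_{\Theta_n,n}$. So the squared $\mathbb L^2(\lambda)$ distance between these densities is at most $a\|P^x-\Phi\nu\|$. Bounding $\|Z\|$ by the $\mathbb L^2(\lambda)$ norm of its density and using independence, we get
\begin{equation}\label{eq:Z}
\E\|Z\|^2\le\frac aN\int\nu(\rd x)\,w(x)J(x,\nu)\le\frac aN\,\nu(w)J^*.
\end{equation}
By \eqref{eq:Jomega}, $R_1=\E\|Z\|\le\sqrt{a\omega/N}$. Proposition \ref{prop:gap} then gives
\begin{equation}\label{eq:R1}
\E_{q,u}R_1\le\sqrt{a/N}\,\sigma(k)\le C\rho^k/\sqrt N .
\end{equation}

Next, $R_2=\E[\|Z\|^2/\nu^N(w)]$. By Chebyshev's inequality, the event $\{\nu^N(w)<\nu(w)/2\}$ has probability at most $4w^*/(N\nu(w))$. On this event we use $\|Z\|^2/\nu^N(w)\le2\|Z\|$ and the Cauchy-Schwarz inequality. Off it we use the lower bound on $\nu^N(w)$. With \eqref{eq:Z}, this gives
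\begin{equation}\label{eq:R2}
R_2\le\frac{4\sqrt{aw^*J^*}}N+\frac{2aJ^*}N\le\frac{7a}N\sqrt{w^*J^*}.
\end{equation}
In particular $\E_{q,u}R_2\le C/N$, by \eqref{eq:dom}.

H\"older's inequality now gives
\[
\E_{q,u}R_s\le\begin{cases}g^{1-s}\,(\E_{q,u}R_1)^s,&0<s\le1,\\ (\E_{q,u}R_1)^{2-s}\,(\E_{q,u}R_2)^{s-1},&1<s<2.\end{cases}
\]
So $b_q(N)\le CL\rho^kN^{-s/2}$ for $s<2$. For $s=2$ we also have $R_2\le2R_1$, whence
\[
b_q(N)\le CL\min\{N^{-1},\ \rho^kN^{-1/2}\}.
\]
The sum of these bounds over $k$ is at most $CL\log(1+N)/N$. In all cases $b_q(1)\le CL\rho^k$.

Finally, suppose that (O) holds. By \eqref{eq:J1} with $t=q+1$, together with \eqref{eq:norm} and \eqref{eq:dom}, we have $\E_{q,u}J^*\le(ag/\epsilon)\psi(k-1)$. Then \eqref{eq:R2}, the Cauchy-Schwarz inequality and Proposition \ref{prop:overlap} give $\E_{q,u}R_2\le C\rho^k/N$. This removes the logarithm.
\end{proof}

\begin{proposition}\label{prop:osc}
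Assume {\rm(F)}. If $f$ is $(s,L)$-regular on $\bE_n$, then
\[
\osc(\bP_{q,n}f)\le C(\osc(f)+L)\,\rho^{n-q}.
\]
\end{proposition}

\begin{proof}
Let $t=\lfloor(q+n)/2\rfloor$ and $h(v,x)=\bP_{t,n}f(v,\delta_x)$, so that $\osc(h)\le\osc(f)$. The function
\[
B_1\bQ_{t,n}f(v,\mu)=\int\mu(\rd x)\,h(v,x)\,Q_{t,n}1(v,x)
\]
is linear, and it differs from $\bQ_{t,n}f$ by at most $b_t(1)$. Apply $\bQ_{q,t}$ and divide by $\bQ_{q,n}1$. By \eqref{eq:linear} and \eqref{eq:norm},
\[
\big|\bP_{q,n}f(u,\nu)-\QQ^{u,\nu}_{q,n}[h(\Theta_t,X_t)]\big|\le g^2b_t(1).
\]
The result follows from \eqref{eq:annealed} and Proposition \ref{prop:local}.
\end{proof}

\subsection{Time uniform bound}

\begin{theorem}\label{thm:main}
Assume {\rm(G)}, {\rm(T)}, {\rm(D)}, and either {\rm(F)} or {\rm(O)}. For every $s\in(0,2]$ there is $C<\infty$ such that, for all $n\ge0$, $p\ge1$ and $N_1,N_2\ge1$, every initial law $\etab_0$ and every $(s,L)$-regular function $f$ on $\bE_n$,
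\begin{equation}\label{eq:main}
\|\est{n}(f)-\etab_n(f)\|_p\le C(\osc(f)+L)\sqrt{\frac p{N_1}}+CL\big(\Delta(N_2)^s+r_s(N_2)\big).
\end{equation}
The same constant works if the flow and the algorithm are started at any later time. In particular, under {\rm(O)} and $\sup_{\theta,n}I(\Ff_{\theta,n})<\infty$, the error is $O(N_1^{-1/2}+N_2^{-s/2})$, uniformly in time, for every $s\in(0,2]$.
\end{theorem}

\begin{proof}
By Proposition \ref{prop:overlap}, (F) holds in both cases. With $\pi_q$ as in \eqref{eq:algo}, put
\[
F_q=\bQ_{q,n}f-\bPhi_{q,n}(\pi_q)(f)\,\bQ_{q,n}1 .
\]
This function is determined by the generations before $q$. It satisfies $\pi_q(F_q)=0$ and $\|F_q\|_\infty\le g\osc(\bP_{q,n}f)$. Since $\bPhi_{q,n}(\pi_q)=\bPhi_{q-1,n}(\est{q-1})$ for $q\ge1$,
\[
\est{n}(f)-\etab_n(f)=\sum_{q=0}^n\big(\bPhi_{q,n}(\est{q})-\bPhi_{q,n}(\pi_q)\big)(f)=\sum_{q=0}^n\frac{\est{q}(F_q)}{\est{q}(\bQ_{q,n}1)} .
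\]
The denominators are at least $1/g$. Each numerator splits as
\[
\est{q}(F_q)=(\est{q}-\pi_qB_{N_2})(F_q)+\pi_q(B_{N_2}F_q-F_q).
\]
By \eqref{eq:algo}, the first term is conditionally an average of $N_1$ independent centered variables. By Hoeffding's inequality its $\Lp$ norm is at most $c\,g\osc(\bP_{q,n}f)\sqrt{p/N_1}$, with $c$ universal. The second term is bounded in absolute value by $b_q(N_2)$, because $B_{N_2}$ leaves the linear function $\bQ_{q,n}1$ unchanged. Summing over $q$ with Propositions \ref{prop:local} and \ref{prop:osc} proves \eqref{eq:main}. A later starting time only shortens the sum.
\end{proof}

\begin{remark}\label{rem:comp}
The assumptions of \cite[Theorem 3.2]{IV}, with constants uniform over the labels, imply (G), (T), (D) and (O).

The condition there on the potentials, evaluated at Dirac measures, is (G). The mixing condition on the measure-valued chain reads $\overline M_{n,n+m}(\overline x,\cdot)\ge\varepsilon\,\overline M_{n,n+m}(\overline y,\cdot)$, where $\overline M_{q,n}f(u,\nu)=\E_{q,u}f(\Theta_n,\Phi_{q,n}\nu)$. Apply it to Dirac measures and nonnegative linear functions. Since $P^x_{n,n+m}$ lies between $\epsilon^mM_{n,n+m}(x,\cdot)$ and $\epsilon^{-m}M_{n,n+m}(x,\cdot)$, we obtain (T) with $\tau=\varepsilon\epsilon^{2m}$. The density condition reads $e^{-\alpha}\mathsf p\le M^X_{\theta,n}(x,\cdot)\le e^\alpha\mathsf p$, for a probability measure $\mathsf p$ and a function $\alpha\ge0$ that depend on $(\theta,n)$ and have $\mathsf p(e^{3\alpha})$ bounded. It gives (D) with $a=\sup\mathsf p(e^\alpha)$. By Jensen's inequality it also gives (O), with $\ell=1$ and $\gamma=1/a$.

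Thus the case $s=1$ of Theorem \ref{thm:main} contains the rate of \cite{IV}, and every $s>1$ improves it. The argument in \cite{IV} gives the exact and approximate islands the same labels, although they are selected with different weights. No such identification is used here.

The condition on $\overline M$ is very restrictive. Suppose that the spaces are finite, that $X$ has at least two states, and that the matrices $M^X_{\theta,n}$ are invertible. The condition would force the finitely supported laws $\overline M_{n,n+m}((u,\nu),\cdot)$ to have one common support. This is impossible, because $\nu\mapsto\Phi_{n,n+m}\nu$ is injective.
\end{remark}

\begin{remark}
On a fixed horizon $n$, which is the setting of \cite[Theorem 3.1]{IV}, conditions (G) and (D) suffice. Indeed, replace all spaces after time $n$ by single points. Then (T) and (O) hold with $m=\ell=n+1$. So \eqref{eq:main} holds without a logarithm, with $C$ depending on $n$.
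\end{remark}

\subsection{Necessity of the forgetting condition}
Let
\[
\mathcal E(N_1,N_2)=\sup\E|\est{n}(f_h)-\etab_n(f_h)|.
\]
The supremum runs over starting times $q$, initial laws $\etab_q=\delta_{(u,\nu)}$, times $n\ge q$, and measurable $h$ with $\|h\|_\infty\le1$. In a time homogeneous model it is enough to take $q=0$.

\begin{theorem}\label{thm:converse}
Assume {\rm(G)}, {\rm(T)} and {\rm(D)}. Then, for all $N_1,N_2\ge1$,
\begin{align*}
\mathcal E(N_1,N_2)&\le C\big(N_1^{-1/2}+r_2(N_2)\big)&&\text{if {\rm(F)} holds},\\
\mathcal E(N_1,N_2)&\ge\frac{\epsilon^8}{32\,a^6g^4}&&\text{if {\rm(F)} fails}.
\end{align*}
\end{theorem}

\begin{proof}
The upper bound is a case of Theorem \ref{thm:main}. For the lower bound, put $\Omega(k)=\sup_{q,h}\osc(\bP_{q,q+k}f_h)$.

\emph{Step 1: a finite system always forgets.} Let $K_{n+1}$ be the transition kernel of the whole configuration $\Xi=(\theta_n^i,\xi_n^{i,j})_{i,j}$, and let $z(\Xi)=(\theta_n^1,\xi_n^{1,1})$. With probability at least $c=(\epsilon/N_1)^{N_1}(\epsilon/N_2)^{N_1N_2}$, every new island chooses island $1$ and every new particle chooses particle $1$. Given this event, the law of the next configuration depends on $z(\Xi)$ only. Call it $K^\circ_{n+1}(z(\Xi),\cdot)$. The image of $K^\circ_{n+1}(z,\cdot)$ under the map $z(\cdot)$ is $T_{n+1}(z,\cdot)$. Hence, for any fixed $z_0\in\sE_n$,
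\[
K_{n+1}\cdots K_{n+m+1}(\Xi,\cdot)\ge c^{m+1}\,T_{n,n+m}K^\circ_{n+m+1}(z(\Xi),\cdot)\ge\tau c^{m+1}\,T_{n,n+m}K^\circ_{n+m+1}(z_0,\cdot).
\]
This is Doeblin's condition. As $0\le f_h\le1$, the means of $\est{q+k}(f_h)$ for two initial laws at time $q$ differ by at most $(1-\tau c^{m+1})^{\lfloor k/(m+1)\rfloor}$. For the initial law $\delta_{(u,\nu)}$, this mean is within $\mathcal E(N_1,N_2)$ of $\bP_{q,q+k}f_h(u,\nu)$. Therefore
\begin{equation}\label{eq:Omega}
\limsup_{k\to\infty}\Omega(k)\le2\,\mathcal E(N_1,N_2).
\end{equation}

\emph{Step 2: $\Omega$ controls $\phi$.} Let $n=q+k$ and $D^x=P^x_{q,n}-\Phi_{q,n}\nu$. Expanding the square gives
\begin{align}
\E_{q,u}\int\nu(\rd x)\,w_{q,n}(x)\,D^x(h(\Theta_n,\cdot))^2
&=\int\nu(\rd x)\,Q_{q,n}1(u,x)\big(\bP_{q,n}f_h(u,\delta_x)-\bP_{q,n}f_h(u,\nu)\big)\notag\\
&\le\bQ_{q,n}1(u,\nu)\,\Omega(k).\label{eq:weak}
\end{align}
One more transition turns this into a bound in total variation. Let $m^X_v(x,y)\in[0,a]$ be the density of $M^X_{v,n+1}(x,\cdot)$ with respect to $\lambda_{v,n+1}$. Since the spaces are standard Borel, there is a measurable map $(\theta,r)\mapsto(v(\theta,r),y(\theta,r))$ that sends a uniform $r\in[0,1]$ to the law $M^\Theta_{n+1}(\theta,\rd v)\lambda_{v,n+1}(\rd y)$. The functions
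\[
h_r(\theta,x)=\frac\epsilon a\,G_n(\theta,x)\,m^X_{v(\theta,r)}(x,y(\theta,r))
\]
take values in $[0,1]$, and
\[
\E_{q,u}\big[\|D^xW_{n,n+1}\|\ \big|\ \Theta_{q:n}\big]=\frac a\epsilon\int_0^1|D^x(h_r(\Theta_n,\cdot))|\,\rd r .
\]
Combining this with \eqref{eq:J2}, the Cauchy-Schwarz inequality and \eqref{eq:weak}, we get
\[
\E_{q,u}\int\nu(\rd x)J_{q,n+1}(x,\nu)\le\frac{2a}\epsilon\,\bQ_{q,n}1(u,\nu)\sqrt{\Omega(k)} .
\]
Since $\bQ_{q,n+1}1\ge\epsilon\,\bQ_{q,n}1$, it follows that $\phi(k+1)\le2a\epsilon^{-2}\sqrt{\Omega(k)}$.

If (F) fails, then $\phi(k+1)\ge\phi_*$ by Proposition \ref{prop:gap}. So $\Omega(k)\ge\epsilon^8/(16a^6g^4)$ for all $k$, and \eqref{eq:Omega} concludes the proof.
\end{proof}

\section{Asymptotic analysis of the labeled island particle algorithm}\label{sec:asym}

\subsection{Almost sure convergence}
\begin{corollary}
Under the assumptions of Theorem \ref{thm:main}, consider runs indexed by $j\ge2$ on a common probability space. Let them have arbitrary deterministic horizons $n(j)$ and sizes $N_1(j),N_2(j)$, and $(s,L)$-regular test functions of oscillation at most one. Almost surely, the error of run $j$ is
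\[
O\Big(\sqrt{\log j/N_1(j)}+\Delta(N_2(j))^s+r_s(N_2(j))\Big).
\]
\end{corollary}

\begin{proof}
By Markov's inequality, the error exceeds $e$ times the right-hand side of \eqref{eq:main} with probability at most $e^{-p}$. Take $p=2\log j$ and apply the Borel-Cantelli lemma.
\end{proof}

Suppose that (O) holds and that the entropy integrals are bounded. A budget $N=N_1N_2$ is then best split as $N_2\asymp N^{1/(1+s)}$, which gives a time uniform $\Lp$ error of order $N^{-s/(2+2s)}$. For $s=2$ this is $N^{-1/3}$, while the bound of \cite{IV} gives $N^{-1/4}$.

\subsection{Optimality}
Neither exponent in Theorem \ref{thm:main} can be improved. To see this, let all $\Theta_n$ and $X_n$ be independent uniform signs, let $G_n=1$, and take $f(\theta,\nu)=\theta+|\int x\,\nu(\rd x)|^s$. This function is $(s,2)$-regular and $\etab_n(f)=0$. The islands are independent, and their labels are independent of their particles. By Khintchine's inequality,
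\[
\|\est{n}(f)-\etab_n(f)\|_2^2\ge N_1^{-1}+c_sN_2^{-s}\qquad\text{with }c_s>0.
\]

More smoothness does not help, in any nondegenerate model. For fixed $n$ and $N_2$, the islands form an ordinary Feynman-Kac particle system with potentials bounded above and below. By \cite[Theorem 7.4.4]{DM}, for every bounded measurable $f$ the estimator $\est{n}(f)$ converges in $\Lp$, as $N_1\to\infty$, to
\begin{equation}\label{eq:limit}
\tilde\eta_n(f)=\frac{\etab_0B\bQ_{0,1}B\cdots\bQ_{n-1,n}Bf}{\etab_0\bQ_{0,n}1},\qquad B=B_{N_2}.
\end{equation}
The kernels $B$ have been removed from the denominator by \eqref{eq:linear}.

\begin{proposition}\label{prop:lower}
Under {\rm(G)} alone,
\[
\tilde\eta_n(f_h)-\etab_n(f_h)\ge\frac1{N_2}\int\etab_n(\rd\theta,\rd\nu)\operatorname{Var}_\nu(h(\theta,\cdot))
\qquad\text{and}\qquad
\tilde\eta_n(f_h)\ge\frac{\etab_0B\bQ_{0,n}f_h}{\etab_0\bQ_{0,n}1}.
\]
\end{proposition}

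\begin{proof}
We have $\bQ_{q,n}f_h(u,\nu)=\E_{q,u}[(\nu W_{q,n}h(\Theta_n,\cdot))^2/\nu(w_{q,n})]$, and $(\alpha,\beta)\mapsto\alpha^2/\beta$ is convex for $\beta>0$. So $B\bQ_{q,n}f_h\ge\bQ_{q,n}f_h$ by Jensen's inequality. Deleting the kernels $B$ in \eqref{eq:limit} from right to left therefore does not increase its value at $f_h$. This proves the second bound.

For the first, write $Bf_h(\theta,\nu)=(1-N_2^{-1})f_h(\theta,\nu)+N_2^{-1}\nu(h(\theta,\cdot)^2)$ and delete the other kernels $B$. The contribution of the first term does not increase. That of the second is unchanged, because it is linear.
\end{proof}

The upper bound (D) on the densities is also needed.

\begin{proposition}
For every $\alpha>0$ there are a time homogeneous model and a function $h$, bounded by one, with the following properties. Conditions {\rm(G)}, {\rm(T)} and {\rm(O)} hold, $\phi$ decays exponentially, and for some $c>0$ and all $N_2$,
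\[
\sup_n|\tilde\eta_n(f_h)-\etab_n(f_h)|\ge cN_2^{-\alpha}.
\]
\end{proposition}

\begin{proof}
Let $\sE^X=\{-1,1\}^{\mathbb N}$, with uniform measure $\lambda$, and let $X_0\sim\lambda$ be independent of the environment. Let $\Theta_n=(e_n,b_n,c_n)$ be i.i.d.\ with independent components: $e_n$ is Bernoulli with parameter $\gamma\in(0,1)$, $b_n$ is a uniform sign, and $c_n\sim\lambda$. If $e_n=1$, then $X_n$ is drawn afresh from $\lambda$. Otherwise $X_n(j)=c_n(j)X_{n-1}(j+1)$ for all $j\ge0$. Take $G(\theta,x)=1+bx(0)/2$ and $h(\theta,x)=x(0)$.

From any starting point, $X$ has law $\lambda$ after one step, so (T) holds with $m=2$. Conditions (G) and (O) are clear. The weights do not change the law of the future $e_t$, as one sees by averaging over the $b_t$. Hence $\phi(k)\le2(1-\gamma)^k$. The quenched distribution is always $\lambda$, so $\etab_n(f_h)=0$. Also $\etab_0\bQ_{0,n}1=1$.

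We use the second bound of Proposition \ref{prop:lower} with $N=N_2$, keeping only the event $e_1=\dots=e_n=0$. Given such an environment, the weights $V_1,\dots,V_N$ of the initial particles are independent. Each is a product of $n$ independent factors, uniform on $\{1/2,3/2\}$. The final values of $h$ along the $N$ paths are independent uniform signs, independent of the weights. By symmetry and Jensen's inequality,
\[
\frac{\tilde\eta_n(f_h)}{(1-\gamma)^n}\ge\E\frac{V_1^2}{V_1+\dots+V_N}\ge\E\frac{V_1^2}{V_1+N}\ge\frac12\E[V_1;V_1\ge N]\ge\frac12\big(1-\sqrt N\,\E\sqrt{V_1}\big).
\]
Here $\E\sqrt{V_1}=\beta^n$ with $\beta=(1+\sqrt3)/\sqrt8<1$. For the least $n$ with $\sqrt N\beta^n\le1/2$, we obtain
\[
\tilde\eta_n(f_h)\ge\tfrac14(1-\gamma)(4N)^{-\log(1-\gamma)/(2\log\beta)}.
\]
It remains to choose $\gamma$ small enough.
\end{proof}

\section{Examples of application}\label{sec:ex}

\subsection{A mobile pushed by an unknown force}
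On a torus of volume one, let $X_n=F(X_{n-1})+\Theta_n+U_n$, where $F$ is any measurable map. Suppose that the force $\Theta$ has a transition density with values in $[c,1/c]$, that the noises $U_n$ are independent with a common bounded density $\beta$, and that the likelihoods satisfy (G).

Condition (D) holds with Lebesgue measure. If the forces were independent and uniform, $T_{n,n+2}(z,\cdot)$ would not depend on $z$. Comparison with that case gives (T), with $m=2$ and $\tau=c^4$. If $\{\beta>0\}$ has volume above $1/2$, the continuous function $t\mapsto\int\min\{\beta(y),\beta(y+t)\}\,\rd y$ is positive on the torus, so (O) holds. Smooth functions of finitely many quenched moments are then estimated with time uniform error $O(N_1^{-1/2}+N_2^{-1})$, although the transition densities may vanish.

\subsection{Finite models}
For finite models the criterion is algebraic. It becomes the rank one condition of Kochman and Reeds \cite{KR}, which is known to characterize unique ergodicity of the exact filter \cite{CvH}. We give a direct proof in our setting. A \emph{word} is a finite path $\theta_{0:k}$ whose transitions have positive probability, and its matrix is $W_{0,k}$. Let $S(W)$ be the sum of the entries of $W$.

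\begin{corollary}
Consider a time homogeneous model on finite spaces in which some power $T^m$ has positive entries. Then {\rm(G)}, {\rm(T)} and {\rm(D)} hold. Moreover, $\mathcal E(N_1,N_2)\to0$ as $N_1,N_2\to\infty$ if and only if the closure of $\{W/S(W):W\text{ is the matrix of a word}\}$ contains a matrix of rank one. In that case \eqref{eq:main} holds.
\end{corollary}

\begin{proof}
The three conditions are immediate, with $a=|\sE^X|$. Choose for $\mu_0$ the left Perron vector of $Q_1$, so that the scaled potentials do not depend on time. By Theorems \ref{thm:main} and \ref{thm:converse}, it suffices to show that the rank one condition is equivalent to (F).

As a function of a nonzero nonnegative matrix, $\omega$ is continuous, is homogeneous of degree two, and vanishes exactly in rank one. Also $\omega\le2S^2$. The rank one condition thus means that $\inf\omega(W)/S(W)^2=0$ over all words. If this infimum is $c>0$, then $\sigma(k)\ge\sqrt c/g$ for all $k$, and (F) fails by Proposition \ref{prop:gap}.

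Conversely, let $\zeta>0$, and take a word whose matrix $V$ satisfies $\omega(V)\le\zeta^2S(V)^2$. Consider any word, with matrix $W$. Let $y$ index the heaviest column of $W$ and $x$ the heaviest row of $V$. Since $T^m$ is positive, the two words can be joined by a word of $m$ steps whose matrix $U$ has $U(y,x)>0$. There are finitely many words of $m$ steps. So, with $c_1,C_1>0$ independent of $W$ and $V$,
\[
S(WUV)\ge c_1S(W)S(V),\qquad\omega(WUV)\le\omega(W)\omega(U)\omega(V)\le C_1^2\zeta^2S(WUV)^2 .
\]
Put $S_n=S(W_{0,n})$, and let $\varsigma$ be the first time $t$ at which $\sqrt{\omega_{0,t}}\le C_1\zeta S_t$. By \eqref{eq:norm}, $\E_{0,u}[S_n\mid\Theta_{0:t}]$ lies between $S_t/g$ and $gS_t$. Consider the law proportional to $S_n\PP_{0,u}$. Under it, after any history that leaves enough time before $n$, the next letters spell the corresponding $U$ and then $V$ with probability bounded below, uniformly in $n$. As $\E_{0,u}S_n\le ag$, we get $\E_{0,u}[S_n;\varsigma>n]\to0$.

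Submultiplicativity at time $\varsigma$ gives
\[
\E_{0,u}\sqrt{\omega_{0,n}}\le C_1\zeta\,\sup_k\sigma(k)\;\E_{0,u}[S_\varsigma;\varsigma\le n]+\sqrt2\,\E_{0,u}[S_n;\varsigma>n],
\]
and $\E_{0,u}[S_\varsigma;\varsigma\le n]\le g\,\E_{0,u}S_n\le ag^2$. Hence $\limsup_n\sigma(n)\le C\zeta$. Since $\zeta$ is arbitrary, (F) follows from \eqref{eq:sigma}.
\end{proof}

Both sides of the dichotomy occur with two states. Let $\Theta_n=(b_n,c_n)$ be i.i.d.\ uniform on $\{-1,1\}^2$, let $X_n=c_nX_{n-1}\in\{-1,1\}$, and let $G(\theta,x)=1+\kappa bx$ with $|\kappa|<1$. Then $T^2$ is positive. Every quenched kernel is a permutation, so $X$ mixes in no environment and (O) fails. The paths started from $1$ and $-1$ remain opposite, which gives
\[
\omega_{q,q+k}=2(1-\kappa^2)^k .
\]
For every $\kappa\ne0$, condition (F) therefore holds, and so does the time uniform bound \eqref{eq:main}. For $\kappa=0$ we recover the classical example of a filter that does not forget \cite[Example 3.3]{CvH}. By Theorem \ref{thm:converse}, no choice of $N_1$ and $N_2$ then makes the algorithm uniformly accurate.

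\end{document}
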